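# Order barriers for input regularization in integer optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods for integer optimal control with a total variation penalty are analyzed under an $L^1$ bound on the Hessian of the objective. When only an $L^2$ bound holds, Bociu, Manns, Severitt, and Strikwerda enforce the $L^1$ bound by mollifying the control. The resulting constant $\Lambda$ blows up as the regularization error tends to zero. We determine the best possible trade-off among regularizations that depend linearly on the objective. The error is measured in the worst case over objectives with $L^2$ Hessian bound one, on time-dependent controls with a fixed, sufficiently large bound on the total variation. If each regularized value is formed from $Q$ values of the objective, the optimal error has exact order $\Lambda^{-Q/(Q+1)}$. Without a limit on $Q$, it has exact order $(\log\Lambda)^2/\Lambda$. An explicit multilevel mollification attains both rates. For quadratic tracking in a one-dimensional poroviscoelastic system with at least three control values, no regularization, linear or not, improves on the order $1/\Lambda$ achieved by mollifying the quadratic part.

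## 1 Introduction

We consider the integer optimal control problem

$$
\min_{w\in \mathrm{BV}(0,T)}\ j(w)+\alpha\,\mathrm{TV}(w)\quad\text{s.t.}\quad w(t)\in W\ \text{ for a.a. } t\in(0,T). \tag{P}
$$

Here $\alpha,T>0$, and $W\subset\mathbb Z$ is finite with at least two elements. The function $j:L^2(0,T)\to\mathbb R$ is a reduced objective, so each evaluation of $j$ requires one solve of a state equation.

Leyffer and Manns [8] introduced a trust-region method for (P) and analyzed it under the condition

$$
|\nabla^2 j(w)(\psi,\phi)|\le C\|\psi\|_{L^1}\|\phi\|_{L^1}. \tag{1.1}
$$

This condition, or Lipschitz continuity of $\nabla j$ from $L^1$ to $L^\infty$, also underlies the extensions to multi-dimensional domains [9], vector-valued controls [10], and randomized domain decomposition [2]. It is restrictive: it fails for Tikhonov terms and for poroviscoelastic state equations [3].

Bociu, Manns, Severitt, and Strikwerda [3] therefore replace $j$ by $j\circ K_\varepsilon$, where $K_\varepsilon$ is a mollification operator. If the Hessian of $j$ is bounded on $L^2$, the new objective satisfies (1.1), and the regularized problems $\Gamma$-converge to (P) [3, Proposition 4.5 and Theorem 4.8]. They observe that the constant in (1.1) blows up as $\varepsilon\to0$. This constant matters because the trust-region radius at which the analysis guarantees acceptance of a step is inversely proportional to it.

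Elementary estimates give a constant $\Lambda$ of order $1/\varepsilon$ and an error of order $\sqrt\varepsilon$, that is, of order $\Lambda^{-1/2}$. We ask how far other regularizations can improve this trade-off.

**Contributions.** We answer the question for regularizations that are linear in $j$, in the worst case over objectives whose Hessian is bounded on $L^2$ (Theorem 2.4).

If a regularization uses $Q$ solves per evaluation, its best possible error has order $\Lambda^{-Q/(Q+1)}$. In the lower bound, the $Q$ inputs and their weights may depend on the control in any way. Mollification is therefore optimal for one solve. Two solves raise the exponent from $1/2$ to $2/3$, and no fixed number of solves reaches the exponent $1$.

If the number of solves is unrestricted, the optimal error has order $(\log\Lambda)^2/\Lambda$, and $O(\log\Lambda)$ solves attain it. The same rates hold for the error in the optimal value of (P).

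For the poroviscoelastic tracking problem of [3] with $|W|\ge3$, we also prove a lower bound of order $1/\Lambda$ that needs no linearity. Mollifying the quadratic part attains it.

We are not aware of earlier lower bounds for this trade-off. Our construction pairs coarse and fine scales as in Smolyak's method and hyperbolic cross approximation [12, 4], and uses scaled difference quotients to handle nonquadratic objectives. The logarithmic lower bound borrows from Roth [11] the summation over dyadic rectangles of equal area. The closest analogue of our question concerns the smoothing of Lipschitz functions on $\mathbb R^d$. There, Lasry–Lions regularization [7] gives the optimal smoothness, and Kornowski and Shamir [5] show that smoothing with few evaluations loses a factor that grows with $d$. In our setting the objective is already smooth, the norm is what changes, and the number of evaluations determines the exponent.

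**Structure of the paper.** Section 2 defines the class of regularizations and states the main theorem. Section 3 gives the construction, and Section 4 proves the lower bounds. Section 5 treats poroviscoelastic systems, and Section 6 concludes.

## 2 Notation and Primer on Regularized Objectives

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p=L^p(0,T)$ and $(\cdot,\cdot)$ for the inner product of $L^2$. The feasible set of (P) is $\mathrm{BV}_W$. We put
$$
\omega=\max_{a\in W}|a|,\qquad d_W=\max W-\min W,\qquad \mathcal X_M=\{w\in \mathrm{BV}_W:\mathrm{TV}(w)\le M\},
$$
and fix $M\ge2d_W$.

Sets of the form $\mathcal X_M$ are compact in $L^2$. On $\mathrm{BV}_W$, the total variation is lower semicontinuous and integer-valued [1, 8]. Hence (P) has a minimizer whenever $j$ is continuous and bounded on bounded sets.

**Regularity assumptions.** The following are Assumptions 4.1 and 4.3 of [3].

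**Assumption 2.1.** The function $j:L^2\to\mathbb R$ is twice Fréchet differentiable, and (1.1) holds with one constant $C$ for all $w,\psi,\phi\in L^2$.

**Assumption 2.2.** The function $j:L^2\to\mathbb R$ is twice Fréchet differentiable, and $|\nabla^2j(w)(\psi,\phi)|\le C\|\psi\|_2\|\phi\|_2$ for all $w,\psi,\phi\in L^2$. The least such constant is denoted by $C(j)$.

Affine functions need no regularization. We therefore split
$$
j(w)=j(0)+(\nabla j(0),w)+j_0(w).
$$
The remainder $j_0$ belongs to the space $\mathcal J$ of functions that satisfy Assumption 2.2 and vanish at $0$ together with their gradient.

**Definition 2.3.** A *linear regularization* is a linear map $\mathcal S$ from $\mathcal J$ to the twice Fréchet differentiable functions on $L^2$ such that, for some finite $\Lambda$,
$$
|\nabla^2(\mathcal Sj)(w)(\psi,\phi)|\le\Lambda\,C(j)\,\|\psi\|_1\|\phi\|_1\qquad(j\in\mathcal J,\ w,\psi,\phi\in L^2).
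$$
The least such $\Lambda$ is denoted by $\Lambda(\mathcal S)$. We say that $\mathcal S$ *uses $Q$ solves* if for every $w$ there are $y_1,\dots,y_Q\in L^2$ and $a_1,\dots,a_Q\in\mathbb R$ with
$$
\mathcal Sj(w)=\sum_{q=1}^Q a_q\,j(y_q)\qquad\text{for all } j\in\mathcal J .
$$

The points and weights need not depend continuously on $w$. For a general objective we set
$$
j_{\mathcal S}(w)=j(0)+(\nabla j(0),w)+\mathcal Sj_0(w).
$$
This function satisfies Assumption 2.1. On $\mathcal J$, the regularization of [3] is $\mathcal Sj=j\circ K_\varepsilon$, which uses one solve. The affine part could also be mollified. On a sufficiently fine scale, this adds an arbitrarily small error and leaves the Hessian unchanged.

We use two measures of error. The *uniform error* is
$$
E(\mathcal S)=\sup\{|j_{\mathcal S}(w)-j(w)|: C(j)\le1,\ w\in\mathcal X_M\}.
$$
The *value error* $E_{\rm val}(\mathcal S)$ is the supremum of
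$$
\Big|\min_{\mathrm{BV}_W}(j_{\mathcal S}+\alpha\mathrm{TV})-\min_{\mathrm{BV}_W}(j+\alpha\mathrm{TV})\Big|
$$
over all $j$ with $C(j)\le1$ for which all minimizers of both problems lie in $\mathcal X_M$.

**Theorem 2.4.** *Let $\Lambda\ge2$ and $Q\ge1$. Let $E_\infty(\Lambda)$ be the infimum of $E(\mathcal S)$ over all linear regularizations with $\Lambda(\mathcal S)\le\Lambda$. Let $E_Q(\Lambda)$ be the infimum over those that use $Q$ solves. Then*
$$
c_Q\,\Lambda^{-\frac{Q}{Q+1}}\le E_Q(\Lambda)\le c'\,Q^2\Lambda^{-\frac{Q}{Q+1}},
\qquad
c\,\frac{(\log\Lambda)^2}{\Lambda}\le E_\infty(\Lambda)\le c'\,\frac{(\log\Lambda)^2}{\Lambda}.
$$
*The positive constants $c,c'$ depend only on $T,W,M$, and $c_Q>0$ depends also on $Q$. The same bounds hold with $E_{\rm val}$ in place of $E$.*

**Remark 2.5.** Convexity of the objective does not improve the rates for $E$. Every $j\in\mathcal J$ is the difference of the convex functions $j+\frac12C(j)\|\cdot\|_2^2$ and $\frac12C(j)\|\cdot\|_2^2$. Hessian and error bounds for convex objectives thus extend to all of $\mathcal J$ at the cost of a factor $3$.

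## 3 Multilevel Input Regularization

Fix a smooth $\eta\ge0$ with support in $[-1,1]$ and integral one, and let $\eta_\varepsilon=\varepsilon^{-1}\eta(\cdot/\varepsilon)$. We extend $w$ by zero and let $K_\varepsilon w$ be the restriction of $\eta_\varepsilon*w$ to $(0,T)$.

By Young's inequality, $K_\varepsilon$ is nonexpansive on $L^2$ and has norm at most $\|\eta\|_{L^2(\mathbb R)}\varepsilon^{-1/2}$ from $L^1$ to $L^2$. For $w\in\mathrm{BV}_W$, the zero extension has variation at most $\mathrm{TV}(w)+2\omega$. Hence
$$
\|w-K_\varepsilon w\|_1\le\varepsilon(\mathrm{TV}(w)+2\omega),\qquad \|w-K_\varepsilon w\|_\infty\le2\omega. \tag{3.1}
$$

A first-order Taylor correction of $j(K_\varepsilon w)$ would reduce the error, but differentiating it twice requires a third derivative of $j$. We use difference quotients instead, and we correct finer details of $w$ at coarser base points.

For $Q\ge1$ and $\kappa\ge1$, let $n=\lfloor Q/2\rfloor$ and
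$$
P_k=K_{T\kappa^{-2k}},\qquad D_k=P_{Q+1-k}-P_{Q-k},\qquad A_k=\kappa^{Q+1-2k}.
$$
Define
$$
\mathcal S_{Q,\kappa}j(w)=j(P_{Q-n}w)+\sum_{k=1}^nA_k\Big[j\big(P_kw+A_k^{-1}D_kw\big)-j(P_kw)\Big]. \tag{3.2}
$$
For odd $Q$ this formula contains $2n+1=Q$ values of $j$. For even $Q$ the point $P_{Q-n}w=P_nw$ occurs twice, so it again uses $Q$ solves. For $Q=1$ it is plain mollification.

**Proposition 3.1.** *Let $g=\|\eta\|_{L^2(\mathbb R)}T^{-1/2}$. Then $\Lambda(\mathcal S_{Q,\kappa})\le6Qg^2\kappa^{Q+1}$. Moreover, for $j\in\mathcal J$ and $w\in\mathrm{BV}_W$,*
$$
|\mathcal S_{Q,\kappa}j(w)-j(w)|\le10\,\omega TQ\,C(j)\,(\mathrm{TV}(w)+2\omega)\,\kappa^{-Q}. \tag{3.3}
$$

*Proof.* We may assume $C(j)=1$. As operators from $L^1$ to $L^2$,
$$
\|P_k\|\le g\kappa^k,\qquad \|P_k+A_k^{-1}D_k\|\le g\kappa^k+2g\kappa^{Q+1-k}A_k^{-1}=3g\kappa^k.
$$
By the chain rule, the Hessian constant of (3.2) is at most
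$$
g^2\kappa^{2(Q-n)}+\sum_{k=1}^n10A_kg^2\kappa^{2k}\le(1+10n)g^2\kappa^{Q+1}\le6Qg^2\kappa^{Q+1}.
$$

For the error, put $b^2=2\omega T(\mathrm{TV}(w)+2\omega)$. Then $\|w\|_2\le b$, and (3.1) gives
$$
\|w-P_kw\|_2\le b\kappa^{-k},\qquad \|D_kw\|_2\le2b\kappa^{k-Q}.
$$
Telescoping $j(P_Qw)-j(P_{Q-n}w)$ yields
$$
\begin{aligned}
j(w)-\mathcal S_{Q,\kappa}j(w)={}&j(w)-j(P_Qw)\\
&+\sum_{k=1}^n\int_0^1\Big(\nabla j(P_{Q-k}w+\tau D_kw)-\nabla j(P_kw+\tau A_k^{-1}D_kw),\,D_kw\Big)\,d\tau .
\end{aligned}
$$
Since $\nabla j(0)=0$, the gradient has norm at most $b$ on the segment from $w$ to $P_Qw$. Thus $|j(w)-j(P_Qw)|\le b^2\kappa^{-Q}$.

In the $k$th integral we have $k\le Q-k$ and $A_k\ge1$. The two arguments of $\nabla j$ therefore lie within $b\kappa^{-k}$ and $3b\kappa^{-k}$ of $w$, respectively. The integral is bounded by $4b\kappa^{-k}\cdot2b\kappa^{k-Q}=8b^2\kappa^{-Q}$. Since $1+8n\le5Q$, (3.3) follows. ∎

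*Proof of the upper bounds in Theorem 2.4.* If $\Lambda\ge6Qg^2$, choose $\kappa$ with $6Qg^2\kappa^{Q+1}=\Lambda$ and apply (3.3). Otherwise take $\mathcal S=0$. Its error is at most $\omega^2T/2$, which satisfies the claimed bound in this range of $\Lambda$.

For $E_\infty$, choose $Q=\lceil\log_2\Lambda\rceil$, so that $\Lambda^{1/(Q+1)}\le2$. Finally, $E_{\rm val}\le E$ by definition. ∎

The construction retains the $\Gamma$-convergence proved in [3] and adds a rate.

**Corollary 3.2.** *Let $j$ satisfy Assumption 2.2, fix $Q$, and let $\mathcal S=\mathcal S_{Q,\kappa}$. As $\kappa\to\infty$, the functionals $j_{\mathcal S}+\alpha\mathrm{TV}$ $\Gamma$-converge to $j+\alpha\mathrm{TV}$ on $\mathrm{BV}_W$ for both weak-$*$ and strict convergence. Their global minimizers are $O(\kappa^{-Q})$-optimal for (P).*

*Proof.* By (3.3), the convergence is uniform on sets of bounded total variation. The limit is lower semicontinuous, so $\Gamma$-convergence follows, with constant recovery sequences.

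For large $\kappa$, the coefficient of $\mathrm{TV}(w)$ in (3.3) is at most $\alpha/2$. Since $j$ is bounded on $\mathrm{BV}_W$, comparison with a constant control bounds the total variation of all minimizers independently of $\kappa$. Now apply (3.3) at a minimizer of each of the two problems. ∎

## 4 Order Barriers

### 4.1 Controls with Two Switches

Both lower bounds use one family of controls. Among $\min W$ and $\max W$, choose one of largest modulus. For $x=(s,t)\in[0,2]^2$, let $w_x$ take this value on
$$
\big((3-s)T/7,\ (4+t)T/7\big)
$$
and the other extreme value elsewhere. Then $\mathrm{TV}(w_x)=2d_W\le M$. Let
$$
E_\square(\mathcal S)=\sup\{|\mathcal Sj(w_x)-j(w_x)|: j\in\mathcal J,\ C(j)\le1,\ x\in[0,2]^2\}.
$$

**Lemma 4.1.** *Every linear regularization satisfies $E_\square(\mathcal S)\le E_{\rm val}(\mathcal S)$.*

*Proof.* Fix $x$ and $j\in\mathcal J$ with $C(j)\le1$. Since $w_x$ takes only the extreme values of $W$, the function $\|\cdot-w_x\|_1$ agrees on $\mathrm{BV}_W$ with a continuous affine function $\pi$. For $\nu>0$ we have $C(j+\nu\pi)\le1$ and $(j+\nu\pi)_{\mathcal S}=\mathcal Sj+\nu\pi$.

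Let $f$ be $j$ or $\mathcal Sj$, and let $w^\nu$ be any minimizer of $f+\nu\pi+\alpha\mathrm{TV}$. Then
$$
f(w^\nu)+\nu\|w^\nu-w_x\|_1+\alpha\mathrm{TV}(w^\nu)\le f(w_x)+\alpha\mathrm{TV}(w_x).
$$
Since $f$ is bounded on $\mathrm{BV}_W$, we get $w^\nu\to w_x$ in $L^1$, and hence in $L^2$, as $\nu\to\infty$. Continuity of $f$ and lower semicontinuity of TV show that the optimal values tend to $f(w_x)+\alpha\mathrm{TV}(w_x)$ and that $\mathrm{TV}(w^\nu)\to2d_W$. By integrality, $w^\nu\in\mathcal X_M$ for large $\nu$. Subtracting the limits for the two choices of $f$ proves the claim. ∎

It remains to bound $E_\square$ from below. For the rest of this section we use the inner product $\langle\cdot,\cdot\rangle=7d_W^{-2}T^{-1}(\cdot,\cdot)$ and its norm $|\cdot|$. Then
$$
|w_{(s,t)}-w_{(s',t')}|^2=|s-s'|+|t-t'|,\qquad |w_x|\ge\tfrac12. \tag{4.1}
$$
We write $[j]=d_W^2TC(j)/7$ for the Hessian bound in this norm.

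Fix $\mathcal S$ with $\Lambda(\mathcal S)\le\Lambda$. We may assume that $E_\square(\mathcal S)$ is finite. Put $\hat\Lambda=\max\{1,T/7\}\Lambda$, and let $\hat E$ be any positive number with $\hat E\ge7d_W^{-2}T^{-1}E_\square(\mathcal S)$.

The quantity $\mu_x(j)=\mathcal Sj(w_x)$ is linear in $j$ and continuous in $x$. It satisfies
$$
|\mu_x(j)-j(w_x)|\le\hat E\,[j]. \tag{4.2}
$$
For an axis-parallel rectangle $R\subset[0,2]^2$ of area $|R|$, let $\Delta_R$ denote the alternating sum over its four corners. The corresponding controls have the form $w$, $w+\psi$, $w+\phi$, $w+\psi+\phi$, with $\|\psi\|_1\|\phi\|_1=(d_WT/7)^2|R|$. Two applications of the mean value theorem give
$$
|\Delta_R\,\mu(j)|\le\hat\Lambda\,|R|\,[j]. \tag{4.3}
$$

### 4.2 Case 1: Arbitrarily Many Solves

**Proposition 4.2.** *There is an absolute constant $c>0$ such that $\hat E\ge c(\log\hat\Lambda)^2/\hat\Lambda$.*

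*Proof.* For a dyadic interval $I=[s_0,s_1]\subset[0,1]$ with midpoint $\bar s$, put
$$
e_I=|I|^{-1/2}\big(2w_{(\bar s,0)}-w_{(s_0,0)}-w_{(s_1,0)}\big).
$$
Define $e'_J$ in the same way for the second parameter. Together these Haar functions form an orthonormal system, and
$$
\langle e_I,w_{(s,t)}\rangle=|I|^{-1/2}\operatorname{dist}(s,\mathbb R\setminus I),\qquad
\langle e'_J,w_{(s,t)}\rangle=|J|^{-1/2}\operatorname{dist}(t,\mathbb R\setminus J).
$$

Fix $n\ge0$. There are $(n+1)2^n$ dyadic rectangles $R=I\times J\subset[0,1]^2$ of area $2^{-n}$. For each of them let
$$
j_R(y)=\langle e_I,y\rangle\langle e'_J,y\rangle,\qquad f_R(x)=j_R(w_x)-\mu_x(j_R),\qquad g_R=\partial_s\partial_t\,\mu_x(j_R).
$$
The last derivative is distributional. By (4.3), $\partial_s\partial_t\mu_x(j)$ is a function bounded by $\hat\Lambda[j]$ for every $j\in\mathcal J$.

Almost every $x\in[0,1]^2$ lies in exactly $n+1$ of the rectangles. Their sides $I$ are pairwise distinct, and so are their sides $J$. By orthonormality, $\big[\sum_{R\ni x}\pm j_R\big]=1$ for every choice of signs. Only finitely many such sums occur. Linearity, (4.2), and (4.3) therefore give
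$$
\sum_{R\ni x}|f_R(x)|\le\hat E,\qquad \sum_{R\ni x}|g_R(x)|\le\hat\Lambda\qquad\text{for a.a. }x\in[0,1]^2. \tag{4.4}
$$

Fix $\varphi\in C_c^\infty(0,1)$ with $\int_0^1\varphi'(\tau)\min\{\tau,1-\tau\}\,d\tau=1$. Let $\varphi_R$ be the function $\varphi\otimes\varphi$, translated and dilated to $R$. Then
$$
2^{-n/2}=\int_Rj_R(w_x)\,\partial_s\partial_t\varphi_R\,dx
=\int_R\big(g_R\varphi_R+f_R\,\partial_s\partial_t\varphi_R\big)\,dx
\le c_0\int_R\big(|g_R|+2^n|f_R|\big)\,dx
$$
with an absolute constant $c_0\ge1$. Summing over $R$ and using (4.4), we obtain
$$
(n+1)2^{n/2}\le c_0\big(\hat\Lambda+2^n\hat E\big).
$$

Take the least $n$ with $(n+1)2^{n/2}\ge2c_0\hat\Lambda$. Then $n\ge1$ and $4^n\ge\hat\Lambda$. By minimality, $(n+1)2^{n/2}\le6c_0\hat\Lambda$. Consequently,
$$
\hat E\ge\frac{n+1}{2c_0\,2^{n/2}}\ge\frac{(n+1)^2}{12c_0^2\,\hat\Lambda}\ge\frac{(\log_4\hat\Lambda)^2}{12c_0^2\,\hat\Lambda}. \qquad ∎
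$$

### 4.3 Case 2: $Q$ Solves

Now suppose that $\mathcal S$ uses $Q$ solves. Write $\mu_x(j)=\sum_qa_qj(y_q)$ with at most $Q$ distinct points $y_q\ne0$ and weights $a_q\ne0$. We call these points the *nodes* of $x$.

If $O$ is a neighborhood of a node of $x$, some bump function $j\in\mathcal J$ supported in $O$ has $\mu_x(j)\ne0$. By continuity, every parameter near $x$ has a node in $O$. The sets of parameters considered below are therefore relatively open or closed, and hence measurable.

The plan is as follows. Accuracy forces the nodes to reproduce small movements of the switches. Nodes very close to $w_x$ cannot do this within the Hessian bound, and neither can a single node farther away. For most $x$, a shell around $w_x$ whose radii have ratio of order $\hat\Lambda\hat E$ must therefore contain two nodes. Counting disjoint shells gives the result.

**Local moments.** Fix a smooth function $\beta$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For a center $\bar w=w_x$ and $0<\sigma\le\frac14$, let $\beta_\sigma(y)=\beta(|y-\bar w|^2/\sigma^2)$. By (4.1), this function vanishes near $0$. By scaling, there is an absolute constant $B\ge1$ such that, for all unit vectors $e,e'$,
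$$
[\beta_\sigma]\le\frac B{\sigma^2},\qquad
\big[\beta_\sigma\langle e,\cdot-\bar w\rangle\big]\le\frac B\sigma,\qquad
\big[\beta_\sigma\langle e,\cdot-\bar w\rangle\langle e',\cdot-\bar w\rangle\big]\le B. \tag{4.5}
$$
Keeping the center fixed, we use the nodes and weights of a parameter $p\in[0,2]^2$ to define
$$
m_\sigma(p)=\sum_qa_q\beta_\sigma(y_q),\qquad V_\sigma(p)=\sum_qa_q\beta_\sigma(y_q)(y_q-\bar w).
$$
If $|w_p-\bar w|\le\sigma/2$, then (4.2) gives
$$
|m_\sigma(p)-1|\le\frac{B\hat E}{\sigma^2},\qquad |V_\sigma(p)-(w_p-\bar w)|\le\frac{B\hat E}{\sigma}. \tag{4.6}
$$
For every rectangle $R$, (4.3) gives
$$
|\Delta_Rm_\sigma|\le\frac{B\hat\Lambda|R|}{\sigma^2},\qquad|\Delta_RV_\sigma|\le\frac{B\hat\Lambda|R|}{\sigma}. \tag{4.7}
$$

**Choice of scales.** We set
$$
\vartheta=\frac1{4Q},\qquad N=\frac{16}{\vartheta^3},\qquad N'=\frac{12QN^2}{\vartheta},\qquad\Theta=1000BN,\qquad\kappa=\kappa_0\max\{1,\hat\Lambda\hat E\},
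$$
where $\kappa_0\ge1$ is chosen below. Consider a radius $r$ with
$$
\Theta\kappa\hat E\le r^2\le\tfrac1{16}, \tag{4.8}
$$
and put
$$
\rho=\frac r\kappa,\qquad h=\Big(\frac{100B\hat E}{r}\Big)^2,\qquad\zeta=\hat\Lambda\rho\sqrt h .
$$
These definitions imply
$$
\sqrt h\le\frac{\rho}{10N},\qquad\hat\Lambda h\le\zeta\le\frac{100B}{\kappa_0},\qquad\rho\le\frac1{\kappa_0}. \tag{4.9}
$$
We can thus fix $\kappa_0$, depending only on $Q$, so large that every such $r$ satisfies
$$
(5N'+1)\rho^2\le\vartheta,\qquad5BNN'\zeta\le\frac1{100},\qquad32BN\big(2\zeta+25BN'^2\zeta^2\big)<1. \tag{4.10}
$$

Let $Z=h\{0,\dots,N-1\}^2$. For $x\in[0,1]^2$ and $p\in x+Z$, (4.1) and (4.9) give $|w_p-w_x|\le\rho/4$.

We call $x\in[0,1]^2$ *shielded* if there is a shift $\ell\in\{5\rho^2i:i=1,\dots,N'\}$ such that none of the parameters
$$
x+z+\ell d,\qquad z\in Z,\quad d\in\{(1,0),(0,1),(1,1)\},
$$
has a node $y$ with $|y-w_x|<\rho$. By (4.9) and (4.10), these parameters lie in $[0,2]^2$.

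**Lemma 4.3.** *The unshielded points of $[0,1]^2$ have measure at most $\vartheta$.*

*Proof.* Fix $z$ and $d$. Let $F_i$ be the set of $x\in[0,1]^2$ for which $p=x+z+5\rho^2id$ has a node in the open ball of radius $\rho$ around $w_x$.

For fixed $p$, the centers $w_x$ that correspond to different $i$ are at least $\sqrt5\rho$ apart by (4.1). Their balls are disjoint, so at most $Q$ of them contain a node of $p$. Integrating over $p\in[0,2]^2$ gives $\sum_i|F_i|\le4Q$.

For every $i$, an unshielded point belongs to $F_i$ for at least one of the $3N^2$ pairs $(z,d)$. The unshielded points therefore have measure at most $3N^2\cdot4Q/N'=\vartheta$. ∎

We call $p\in[0,2]^2$ *deficient at radius $r$* if it has at most one node in the shell
$$
\Big\{y:\ \frac r{4\kappa}<|y-w_p|<2r\Big\}. \tag{4.11}
$$

**Lemma 4.4.** *Let $x$ be shielded. Then there are no three rows and three columns of $x+Z$ whose nine intersections are all deficient at radius $r$.*

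*Proof.* We take $\bar w=w_x$ as the center of all cutoffs. Let $\ell\le5N'\rho^2$ be a shift that shields $x$.

*Step 1: the inner nodes.* The moments $m_\rho$ and $V_\rho$ vanish at all shifted parameters. For $p\in x+Z$, apply (4.7) to the square with opposite corners $p$ and $p+(\ell,\ell)$. This gives
$$
|m_\rho(p)|\le25BN'^2\hat\Lambda\rho^2.
$$
If $p,p'\in x+Z$ lie in one row or one column, apply (4.7) to the rectangle with side $pp'$ and perpendicular side of length $\ell$. This gives
$$
|V_\rho(p)-V_\rho(p')|\le\frac{B\hat\Lambda Nh\ell}{\rho}\le5BNN'\zeta\sqrt h\le\frac{\sqrt h}{100}.
$$
For arbitrary $p,p'\in x+Z$, twice this bound holds.

*Step 2: the nodes in the shell.* Put $a=m_r-m_\rho$ and $U=V_r-V_\rho$. We have $B\hat E/r^2\le1$ and $B\hat E/r=\sqrt h/100$. Hence (4.6) and Step 1 yield, for $p,p'\in x+Z$,
$$
|a(p)|\le2+25BN'^2\hat\Lambda\rho^2,\qquad
|U(p)-U(p')-(w_p-w_{p'})|\le\frac{\sqrt h}{25}. \tag{4.12}
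$$
The cutoff $\beta_r-\beta_\rho$ is nonzero only where $\rho/2<|y-\bar w|<r$. For every $p\in x+Z$, this region lies in the shell (4.11). If $p$ is deficient, at most one node $y$ contributes, and so
$$
U(p)=a(p)(y-\bar w).
$$
If no node contributes, this holds with $a(p)=0$ and any $y$.

*Step 3: choice of a rectangle.* Suppose that nine deficient intersections exist. Let $p_{00}$ be the middle one, and choose a unit vector $e_0$ with $U(p_{00})\in\mathbb Re_0$.

Consider two diagonally opposite rectangles of the $3\times3$ array that meet at $p_{00}$. The four control increments along their edges at $p_{00}$ have disjoint supports. The two rectangles therefore determine orthogonal planes in $L^2$. On one of these planes, the projection of $e_0$ has squared norm at most $1/2$.

Denote the corners of that rectangle by $p_{00},p_{10},p_{01},p_{11}$, write $U_{ik}=U(p_{ik})$, and put
$$
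u=w_{p_{10}}-w_{p_{00}}=w_{p_{11}}-w_{p_{01}},\qquad v=w_{p_{01}}-w_{p_{00}}=w_{p_{11}}-w_{p_{10}}.
$$
Then $u\perp v$, both $|u|^2$ and $|v|^2$ lie in $[h,Nh]$, and the rectangle has area $|u|^2|v|^2$.

The Gram matrix of $e_0,u/|u|,v/|v|$ has smallest eigenvalue at least $1-2^{-1/2}>1/4$. Thus, for all real $\xi_0,\xi_1,\xi_2$,
$$
|\xi_0e_0+\xi_1u+\xi_2v|\ge\tfrac13\big(|\xi_1||u|+|\xi_2||v|\big).
$$
By (4.12), the vectors $u'=U_{11}-U_{01}$ and $v'=U_{01}-U_{00}$ satisfy $|u'-u|\le|u|/25$ and $|v'-v|\le|v|/25$. It follows that $|\xi_0e_0+u'+\xi_2v'|\ge|u|/4$ for all $\xi_0,\xi_2$.

The span of $e_0$ and $v'$ contains $U_{00}$ and $U_{01}$, so $U_{11}$ has distance at least $|u|/4$ from it. The same argument applies with the two coordinates exchanged. We obtain unit vectors $e,e'$ with
$$
e\perp U_{00},U_{01},\quad\langle e,U_{11}\rangle\ge\frac{|u|}4,\qquad
e'\perp U_{00},U_{10},\quad\langle e',U_{11}\rangle\ge\frac{|v|}4.
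$$

*Step 4: a quadratic test.* Let
$$
j=(\beta_r-\beta_\rho)\,\langle e,\cdot-\bar w\rangle\,\langle e',\cdot-\bar w\rangle .
$$
By (4.5), $[j]\le2B$. At each corner $p$, Step 2 gives
$$
\mu_p(j)=\langle e,U(p)\rangle\langle e',y-\bar w\rangle=\langle e,y-\bar w\rangle\langle e',U(p)\rangle.
$$
This vanishes at $p_{00}$, $p_{01}$, and $p_{10}$. Hence (4.3) gives $|\mu_{p_{11}}(j)|\le2B\hat\Lambda|u|^2|v|^2$. On the other hand,
$$
a(p_{11})\,\mu_{p_{11}}(j)=\langle e,U_{11}\rangle\langle e',U_{11}\rangle\ge\frac{|u||v|}{16}.
$$
Using $|u||v|\le Nh$, then (4.12) and (4.9), we conclude that
$$
1\le32BN\hat\Lambda h\,|a(p_{11})|\le32BN\big(2\zeta+25BN'^2\zeta^2\big).
$$
This contradicts (4.10). ∎

**Lemma 4.5.** *If $r$ satisfies (4.8), the points of $[0,1]^2$ that are deficient at radius $r$ have measure at most $3\vartheta$.*

*Proof.* We use the counting argument of Kővári, Sós, and Turán [6]. Suppose that a subset of an $N\times N$ grid has at least $\vartheta N^2$ points, with $n_i$ of them in row $i$. By convexity,
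$$
\sum_i\binom{n_i}3\ge\frac16\sum_i\max\{n_i-2,0\}^3\ge\frac N6\Big(\frac{\vartheta N}2\Big)^3=\frac{N^3}3>2\binom N3.
$$
Some triple of columns is therefore occupied in three rows. By Lemma 4.4, the block $x+Z$ contains fewer than $\vartheta N^2$ deficient points whenever $x$ is shielded.

Choose $x\in[0,1]^2$ and $z\in Z$ uniformly and independently. By the preceding paragraph and Lemma 4.3, $x+z$ is deficient with probability at most $2\vartheta$. Each translate $z+[0,1]^2$ covers $[0,1]^2$ up to a set of measure at most $2Nh\le\rho^2\le\vartheta$. The claim follows. ∎

**Proposition 4.6.** *If $\mathcal S$ uses $Q$ solves, then $\hat E\ge c_Q\hat\Lambda^{-Q/(Q+1)}$ with a constant $c_Q>0$ that depends only on $Q$.*

*Proof.* Define radii by $r_i^2=\Theta\hat E(8\kappa)^i$, and suppose that $r_Q\le1/4$. Then (4.8) holds for $r_i$ whenever $1\le i\le Q$. Since $3\vartheta Q<1$, Lemma 4.5 provides an $x\in[0,1]^2$ that is deficient at none of these radii.

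The shell (4.11) for $r_i$ has inner radius $2r_{i-2}$ and outer radius $2r_i$. The shells for the positive indices among $Q,Q-2,\dots$ are thus disjoint, and each contains two nodes of $x$.

If $Q$ is odd, these are $Q+1$ nodes. If $Q$ is even, they are $Q$ nodes, all at distance more than $2r_0$ from $w_x$. In that case (4.6) with center $w_x$ gives $|m_{r_0}(x)-1|\le B/\Theta<1$, so there is a further node within distance $r_0$. In both cases $x$ has $Q+1$ nodes, which is impossible.

Hence $r_Q>1/4$, that is,
$$
16\,\Theta\,(8\kappa_0)^Q\,\hat E\,\max\{1,\hat\Lambda\hat E\}^Q>1.
$$
Either $\hat E$ or $\hat E^{Q+1}\hat\Lambda^Q$ is therefore bounded below by a positive constant that depends only on $Q$. Since $\hat\Lambda\ge1$, each alternative implies the claim. ∎

Lemma 4.1 and Propositions 4.2 and 4.6 give the lower bounds in Theorem 2.4 for $E_{\rm val}$, and hence for $E$. This completes the proof of the theorem.

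## 5 Application to Poroviscoelastic Systems

**PDE model.** The one-dimensional system of [3, Section 5.2], with displacement $u$ and pressure $p$ on $(0,L)\times(0,T)$, can be written as
$$
p=H_eu_x+H_vu_{xt},\qquad u_{xt}-kp_{xx}=S,
$$
$$
u(0,t)=p(0,t)=0,\qquad-kp_x(L,t)=\psi(t),\qquad u_x(\cdot,0)=0.
$$
We assume $k,H_e,H_v>0$. The control is either the flux ($\psi=w$, $S=0$) or the source ($\psi=0$, $S=\chi w$ with a fixed nonzero $\chi\in L^2(0,L)$).

Let $G$ map $w$ to $(u,p)\in Y=L^2(0,T;L^2(0,L)^2)$. For $y_d\in Y$ and $\lambda\ge0$, the tracking objective is
$$
j(w)=\tfrac12\|Gw-y_d\|_Y^2+\tfrac\lambda2\|w\|_2^2. \tag{5.1}
$$

**Lemma 5.1.** *The Hessian of (5.1) has the form*
$$
\nabla^2j(\xi,\phi)=\gamma(\xi,\phi)+\mathcal B(\xi,\phi),\qquad|\mathcal B(\xi,\phi)|\le C_0\|\xi\|_1\|\phi\|_1, \tag{5.2}
$$
*with constants $\gamma>0$ and $C_0\ge0$.*

*Proof.* Let $\lambda_n=(2n-1)\pi/(2L)$ and $\varphi_n=\sqrt{2/L}\sin(\lambda_n\cdot)$. Denote the coefficients of $u_x$ and $p$ in this orthonormal basis by $z_n$ and $p_n$. Testing the equations with $\varphi_n$ gives
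$$
p_n=H_ez_n+H_vz_n',\qquad z_n'+k\lambda_n^2p_n=f_nw.
$$
Here $f_n=-\varphi_n(L)$ for flux control, and $f_n=\int_0^L\chi\varphi_n\,dx$ for source control. With $\gamma_n=(1+kH_v\lambda_n^2)^{-1}$, the solution is
$$
z_n(t)=\gamma_nf_n\int_0^te^{-kH_e\lambda_n^2\gamma_n(t-s)}w(s)\,ds,\qquad p_n=H_v\gamma_nf_nw+H_e\gamma_nz_n. \tag{5.3}
$$
The sequence $(\gamma_nf_n)$ is square summable and nonzero. Hence
$$
(Gw)(t)=w(t)\,(0,p_*)+(G_1w)(t),\qquad p_*=H_v\sum_n\gamma_nf_n\varphi_n\ne0,
$$
where $G_1$ is bounded from $L^1$ to $L^\infty(0,T;L^2(0,L)^2)$. Expanding $(G\xi,G\phi)_Y$ gives (5.2) with $\gamma=\lambda+\|p_*\|_{L^2(0,L)}^2$. ∎

The next result allows a surrogate that is tailored to the given objective.

**Theorem 5.2.** *Let $j$ be a quadratic objective that satisfies (5.2), for example (5.1), and let $|W|\ge3$.*

1. *Every $\tilde j$ that satisfies Assumption 2.1 with a constant $\tilde C\ge\gamma/(2T)$ obeys*
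$$
\sup_{\mathcal X_M}|\tilde j-j|\ge\frac{\gamma^2}{16(\tilde C+C_0)}.
$$
2. *Replacing $j_0$ by $j_0\circ K_\varepsilon$ gives a surrogate with $\tilde C=O(1/\varepsilon)$ and error $O(\varepsilon)$ on $\mathcal X_M$.*

*Proof.* Choose $a_1<a_2<a_3$ in $W$, and put $h=\gamma/(2(\tilde C+C_0))\le T$. The function
$$
f(z)=(j-\tilde j)\big(a_1+(z-a_1)\mathbf 1_{(0,h)}\big)
$$
satisfies
$$
f''\ge\gamma h-(\tilde C+C_0)h^2=\frac{\gamma^2}{4(\tilde C+C_0)}=:m.
$$
At $a_2$, the chord of $f$ over $[a_1,a_3]$ exceeds $f$ by at least $\frac m2(a_2-a_1)(a_3-a_2)\ge\frac m2$. The three controls involved lie in $\mathcal X_M$, so this excess is at most $2\sup_{\mathcal X_M}|\tilde j-j|$. This proves the first claim.

For the second claim, the bound on $\tilde C$ follows from Young's inequality as in Section 3. For $w\in\mathcal X_M$, (5.2) and (3.1) give
$$
|j_0(w)-j_0(K_\varepsilon w)|=\tfrac12\big|\nabla^2j(w-K_\varepsilon w,\,w+K_\varepsilon w)\big|\le(\gamma+C_0T)\,\omega\,(M+2\omega)\,\varepsilon. \qquad ∎
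$$

**Remark 5.3.** Three control values are needed. If $W=\{a_1,a_2\}$, then
$$
\tilde j(w)=j(w)-\frac\gamma2\int_0^T(w-a_1)(w-a_2)\,dt
$$
agrees with $j$ on $\mathrm{BV}_W$ and satisfies Assumption 2.1 with constant $C_0$.

**Remark 5.4.** The better rate of mollification in Theorem 5.2 depends on the tracking cost. If $f_n\ne0$, the map $w\mapsto p_n$ in (5.3) is a nonzero multiple of the identity plus a Volterra operator with bounded kernel. It is therefore invertible on $L^2$, and $G$ has a bounded left inverse $G^\dagger$. Every $j$ satisfying Assumption 2.2 equals $J\circ G$ for the state cost $J=j\circ G^\dagger$, whose Hessian is bounded. With general state costs, this one system thus produces the whole class of objectives in Theorem 2.4.

## 6 Conclusion

We determined the worst-case cost of turning an $L^2$ bound on the Hessian into an $L^1$ bound by a linear regularization. With $Q$ solves, the optimal error has order $\Lambda^{-Q/(Q+1)}$. With arbitrarily many, it has order $(\log\Lambda)^2/\Lambda$. The mollification of [3] is optimal for $Q=1$, and formula (3.2) is optimal for every fixed $Q$. These statements concern approximation error and Hessian constants. They are not lower bounds on trust-region iteration counts.

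For $|W|\ge3$, Theorem 5.2 applied to $j=\frac12\|\cdot\|_2^2$ shows that nonlinear dependence on $j$ can improve the unrestricted rate by at most the factor $(\log\Lambda)^2$. We do not know whether it can remove this factor, or whether evaluation points chosen adaptively from values of $j$ can beat the exponent $Q/(Q+1)$.
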